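# An Exact Criterion for the Testability of Conditional Independence under Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mohan and Pearl (2014) gave a sufficient condition for a conditional independence statement to be testable from incomplete data. We give the exact condition: every statement is testable except those of the form $X\perp\!\!\!\perp R_X\mid C$. Statements of this form can still be refuted jointly, so we go on to sets of statements. For the d-separations of a missingness graph with latent variables we obtain a polynomial-time criterion. It is necessary and sufficient unless the graph contains one particular configuration of three statements. These results hold for all finite domains, and they reveal new cyclic families of untestable assumptions. An example shows that the exceptional configuration cannot be ignored.

## 1 Introduction

An analysis of incomplete data rests on conditional independence (CI) assumptions, and the analyst needs to know which of them the data could contradict. Mohan & Pearl (2014) posed this question for missingness graphs, or m-graphs. Their Theorem 1 certifies a statement as testable when the indicators of its partially observed variables occupy suitable positions in it (see also Mohan & Pearl, 2021). They also showed that certain statements $X\perp\!\!\!\perp R_X\mid C$ are untestable.

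Later work enlarged both lists. Nabi & Bhattacharya (2023) showed that the Mohan–Pearl condition is not necessary and derived further tests by intervening on indicators. Berrett & Samworth (2023) and Sjölander & Hägg (2025) determined the observable content of MCAR and of outcome-independent missingness, respectively. The known untestable models include MAR (Gill et al., 1997), the permutation model (Robins, 1997), no self-censoring (Shpitser, 2016; Sadinle & Reiter, 2017), and sequential combinations of such models (Sadinle & Reiter, 2018). Saki & Faghihi (2026) proved, allowing latent variables, that a graph which identifies the target law and restricts neither the target nor the observed law represents a permutation model.

We ask which statements, and which sets of statements, are testable, with no assumption of identification. Like Mohan and Pearl, we consider CI claims among substantive variables and indicators. Other constraints induced by latent variables are outside our scope.

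Section 2 fixes the notation, and Section 3 settles the question for a single statement. Section 4 constructs refutations of sets of statements. Section 5 identifies sets that admit none. Section 6 combines the two into a criterion for m-graphs, and Section 7 examines the one configuration that it leaves undecided.

## 2 Preliminaries: m-graphs and Completions

We follow the notation of Mohan & Pearl (2014). Each substantive variable $X_i\in V$ has a fixed domain $\{0,\dots,d_i-1\}$ with $2\le d_i<\infty$. A partially observed $X_i$ has an indicator $R_i\in R$, equal to 1 when $X_i$ is missing and 0 otherwise. We call $X_i$ and $R_i$ *partners*. For an index set $K$ we write $X_K$ and $R_K$ for the corresponding sets of variables.

An *m-graph* is a DAG on $V\cup U\cup R$, with $U$ latent, in which no indicator is a parent of a node of $V\cup U$. The *manifest distribution* is the law of the indicators and the observed values. A *completion* of it is a distribution on $V\cup R$ that induces it.

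A *statement* is a claim $A\perp\!\!\!\perp B\mid C$, where $A,B,C\subseteq V\cup R$ are pairwise disjoint and $A,B$ are nonempty. Exchanging $A$ and $B$ gives the same statement.

**Definition 1.** A set $\Sigma$ of statements is *testable* if some manifest distribution has no completion satisfying all of them. Such a distribution *refutes* $\Sigma$.

For a single statement this is Definition 2 of Mohan & Pearl (2014). Simas et al. (2026) relate the notion to consistent statistical tests, and they also use the following compactness argument.

**Lemma 1.** *A testable set is refuted by a strictly positive manifest distribution.*

*Proof.* The distributions satisfying $\Sigma$ are defined by polynomial equations and form a compact set. Their manifest distributions form a linear image of this set. Hence the refuting distributions form an open set, and the strictly positive distributions are dense. □

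We may therefore assume positivity when constructing completions and ignore it when constructing refutations. We describe distributions as mixtures of *groups of records*, without normalizing the masses. A group has mass 1 unless stated otherwise.

For a statement $X_i\perp\!\!\!\perp R_i\mid C$, a *cell* is a value of $C$. Its *donors* are its records with $R_i=0$, and its *recipients* are those with $R_i=1$. The statement says that $X_i$ has the same law among donors and recipients in every cell that contains both.

## 3 Testability of a Single CI

**Theorem 1.** *A statement is untestable if and only if it has the form $X_i\perp\!\!\!\perp R_i\mid C$.*

*Proof.* Suppose the statement has this form. Take a strictly positive completion $Q$ of a strictly positive manifest distribution, and redraw each missing $X_i$ from $Q(X_i\mid C,R_i=0)$. The resulting completion satisfies the statement. This is the argument of Mohan & Pearl (2014, Theorem 2), preceded by an imputation of $C$.

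For any other statement $A\perp\!\!\!\perp B\mid C$, there are $\alpha\in A$ and $\beta\in B$ that are not partners. It suffices to refute $\alpha\perp\!\!\!\perp\beta\mid C$. Take two groups, one with $\alpha=\beta=0$ and one with $\alpha=\beta=1$. In both, let all other indicators be 0 and all other observed substantive variables be jointly uniform. Since $\alpha$ and $\beta$ are not partners, both are visible in every record.

In any completion, choose a value $c$ of $C$ that occurs in the second group. The indicators in $c$ are 0. The first group is fully observed and takes every such value. Given $C=c$, therefore, $\alpha$ and $\beta$ are equal and nonconstant, so they are dependent. □

**Example 1.** The statement $R_1\perp\!\!\!\perp R_2\mid X_1,X_2$ does not meet the Mohan–Pearl condition. Its conditioning set is fully observed only where both indicators are constant. Nevertheless it is testable.

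## 4 Testability of Sets of CIs

**Definition 2.** A set is *itemwise* if it has the form
$$\Sigma=\{X_i\perp\!\!\!\perp R_i\mid C_i:\ i\in I\},$$
with one statement for each index in some set $I$.

**Theorem 2.** *Every set that is not itemwise is testable.*

*Proof.* By Theorem 1 it remains to refute a pair $X_i\perp\!\!\!\perp R_i\mid C$ and $X_i\perp\!\!\!\perp R_i\mid C'$ with some $Z\in C\setminus C'$. Take three groups:

1. $Z=0$, $R_i=0$, $X_i=0$.
2. $Z=0$, $R_i=1$.
3. $Z=1$, $R_i=0$, $X_i=1$.

All other indicators are 0, and all other observed substantive variables are jointly uniform. The first statement forces $X_i=0$ in group 2. Every value of $C'$ occurring in group 3 also occurs in group 2. Such a cell has donors with $X_i=1$, while all its recipients have $X_i=0$. □

The *conditioning graph* $H$ of an itemwise set has vertex set $I$ and an arc $j\to i$ whenever $X_j\in C_i$. A *chordless cycle* is a set of at least two vertices whose induced subgraph is a directed cycle. On a cycle, $i-1$ denotes the predecessor of $i$, and $[a,b)$ denotes $a,a+1,\dots,b-1$.

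**Lemma 2.** *Let $M$ be a chordless cycle of $H$ such that no $C_i$ with $i\in M$ meets $R_M$. If the sets $C_i\setminus X_M$, $i\in M$, are not all equal, then $\Sigma$ is testable.*

*Proof.* Choose $a,b\in M$ and $Z\in C_a\setminus(C_b\cup X_M)$, with $Z$ substantive if possible. If $Z$ is an indicator, its partner $Y$ lies outside $X_M$ and belongs to all or none of the sets $C_i$, $i\in M$. Set every variable and indicator other than $X_M,R_M,Z,Y$ to 0. Let $d=\min_{i\in M}d_i$, and take three groups:

1. $Z=0$ and $R_M=0$. Here $X_i=T$ on $[a,b)$ and $X_i=T'$ on $[b,a)$, where $T,T'$ are independent and uniform on $\{0,\dots,d-1\}$.
2. $Z=0$, and all of $X_M$ is missing.
3. $Z=1$, $R_M=0$ and $X_M=0$.

If $Y$ is present, make it uniform and independent of the other observed variables in groups 1 and 2.

Suppose a completion satisfies $\Sigma$. If $Y$ belongs to all the conditioning sets on $M$, condition on a value of $Y$ that occurs in group 3. This changes the masses of the groups but not their descriptions. We may thus assume that each $C_i$ on $M$ is $\{X_{i-1}\}$ or $\{X_{i-1},Z\}$.

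In group 2, statement $i$ forces $X_i<d$ whenever $X_{i-1}<d$. One domain has size $d$, so all coordinates are below $d$. Statement $i$ then forces $X_i=X_{i-1}$ for $i\ne a,b$. Statement $a$ makes $X_{b-1}=X_a$ uniform and independent of $X_b=X_{a-1}$.

Consequently the recipients of statement $b$ have the same law of $X_b$ in the cells $X_{b-1}=0$ and $X_{b-1}=1$. Its donors come from groups 1 and 3. Their probability of $X_b=0$ exceeds $1/d$ in the first cell and equals $1/d$ in the second, a contradiction. □

**Lemma 3.** *Let $M$ be a chordless cycle of $H$ such that $R_{i-1}\notin C_i$ for all $i\in M$. If some $C_i$ with $i\in M$ meets $R_M$, then $\Sigma$ is testable.*

*Proof.* Let $n=|M|$, $d=\min_{i\in M}d_i$ and $J_i=\{j\in M:R_j\in C_i\}$. Some $J_i$ is nonempty and $j\notin J_j$ for every $j$, so these sets are not all equal. Choose $a$ with $J_a\ne J_{a-1}$. Define $\pi_a(v)=v+1\bmod d$, and $\pi_i(v)=v$ for $i\neq a$.

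Set everything outside $X_M\cup R_M$ to 0, and fix $0<\delta<1/(n^2(n+1)d)$. For each distinct set $J$ among the $J_i$, take a group of mass $\delta^{|J|}$ in which exactly $X_J$ is missing. Its observed coordinates in $M$ all equal a uniform $T\in\{0,\dots,d-1\}$, except that $X_{a-1}=T-1\bmod d$ in group $J_a$. Add a final group, of mass 1, in which all of $X_M$ is missing.

In group $J_i$, both $X_{i-1}$ and $X_i$ are observed, $X_{i-1}$ is uniform, and $X_i=\pi_i(X_{i-1})$. The last fact uses $J_a\neq J_{a-1}$.

Suppose a completion satisfies $\Sigma$. Consider the cell of statement $i$ in which all of $R_{J_i}$ equal 1 and $X_{i-1}=v<d$. Group $J_i$ supplies donors of mass $\delta^{|J_i|}/d$. All other donors come from groups $J\supsetneq J_i$, whose total mass is at most $n\delta^{|J_i|+1}$. Thus at most a fraction $nd\delta$ of the donors, and hence of the recipients, have $X_i\ne\pi_i(v)$.

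The total mass is at most $n+1$. Summed over $i$ and $v$, these exceptional recipients have mass at most $n^2(n+1)d\delta<1$. So some record of the final group satisfies $X_i=\pi_i(X_{i-1})$ whenever $X_{i-1}<d$. Starting at a coordinate with domain size $d$ and going round the cycle gives $v\equiv v+1\pmod d$, a contradiction. □

## 5 Impediments to Joint Testability

**Definition 3.** A nonempty set $K\subseteq I$ is a *block* if, for some set $E$ disjoint from $X_K\cup R_K$, one of the following holds:

- **Type A:** $C_i=E\cup X_{K\setminus i}\cup R_{K\setminus i}$ for all $i\in K$.
- **Type B:** $|K|\ge2$ and $C_i=E\cup X_{K\setminus i}$ for all $i\in K$.
- **Type C:** $|K|\ge3$ and $C_i=E\cup\{X_{i-1}\}$ for all $i\in K$, in some cyclic order.

Every singleton is a block of type A. Type A is the no self-censoring model given $E$, and type B is implied by MAR given $E$. Taken alone, both are known to be untestable. The next theorem adds type C and allows blocks to condition on one another circularly. Its proof uses the log-linear form of Sadinle & Reiter (2017) for type A. For type B it uses the self-consistency equation satisfied by the MAR completion of Gill et al. (1997).

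**Theorem 3.** *Let $I$ be partitioned into blocks $K_1,\dots,K_m$, with associated sets $E_t$, and put $W_t=E_t\cup X_{K_t}\cup R_{K_t}$. Suppose that whenever $s<t$, $l\in K_t$ and $X_l\in W_s$,*
$$K_t\text{ has type A}\quad\text{and}\quad W_s\subseteq W_t\setminus\{R_l\}.\tag{1}$$
*Then $\Sigma$ is untestable.*

*Proof.* Fix a strictly positive manifest distribution and $0<\varepsilon<1$. Let $Q_0$ be the completion that imputes all missing values uniformly. Within block $t$, write a value of $W_t$ as $(x,N,e)$, where $N\subseteq K_t$ indexes the missing coordinates. A subscript $N$ restricts a function to that missingness pattern. Let $\mathsf S_t$ denote summation over $x_N$.

*Step 1: a family of completions.* Given real functions $\eta_t$ of $W_t$, define successively
$$\lambda_t=\prod_{s<t:\ W_s\cap X_{K_t}\neq\emptyset}\psi_s,\qquad
\psi_t=e^{\eta_t}\frac{\mathsf S_t\lambda_t}{\mathsf S_t(\lambda_te^{\eta_t})},\qquad
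Q_t=Q_{t-1}\psi_t .$$
By (1), $\lambda_t$ and $\psi_t$ are functions of $W_t$, and $\lambda_t=1$ for types B and C. The quotient $Q_{t-1}/\lambda_t$ does not depend on $x_N$, so $\mathsf S_tQ_t=\mathsf S_tQ_{t-1}$. Hence $Q=Q_m$ is a strictly positive completion that depends continuously on $\eta$. Whatever $\lambda_t$ is,
$$|\log\psi_{t,N}|\le2\|\eta_{t,N}\|_\infty.\tag{2}$$

Write the marginal of $Q$ on $W_t$ as $\lambda_t\psi_th_t$. Then $h_t$ is the sum of $(Q_{t-1}/\lambda_t)\prod_{s>t}\psi_s$ over the variables outside $W_t$. In each summand, only $Q_0$ and the factors $\psi_s$ with $s>t$ can depend on $x$. Thus the function $f_t(x,N,e)=\log h_t(x,N,e)-\log h_t(0,N,e)$ satisfies
$$|f_t|\le\log\frac{\max Q_0}{\min Q_0}+4\sum_{s>t}\|\eta_s\|_\infty.\tag{3}$$

*Step 2: a fixed point.* We define a continuous map $\eta\mapsto\eta'$. For type A, put $\eta'_{t,\emptyset}=0$ and, for $N\neq\emptyset$,
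$$\eta'_{t,N}=-f_{t,N}-\sum_{L\subsetneq N}(-1)^{|N\setminus L|}\big(\log\psi_{t,L}+f_{t,L}\big).\tag{4}$$
For types B and C, put
$$\eta'_{t,N}=\log(\tau_{t,N}+\varepsilon)-f_{t,N},\tag{5}$$
where $\tau_{t,N}$ is the following distribution of $x_N$:
$$\tau_{t,N}=\begin{cases}\prod_{i\in N}Q(x_i\mid x_{i-1},e)&\text{for type C with }N\ne K_t,\\ Q(x_N\mid x_{K_t\setminus N},e)&\text{otherwise.}\end{cases}$$
The product is a distribution because a proper subset of a cycle is a union of directed paths.

By (2) and (3), $\|\eta'_{t,N}\|_\infty$ is bounded in terms of $Q_0$, $\varepsilon$, the norms of $\eta_s$ for $s>t$, and the norms of $\eta_{t,L}$ for $L\subsetneq N$. Choose bounds in order of decreasing $t$ and, within each block, increasing $|N|$. This gives a compact box that the map sends into itself. Brouwer's theorem provides a fixed point. From now on $Q$ is the corresponding completion.

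*Step 3: blocks of type A.* Put
$$g_N=\log(\psi_{t,N}h_{t,N}),\qquad \phi_N=\sum_{L\subseteq N}(-1)^{|N\setminus L|}g_L.$$
The difference $\log\psi_{t,N}-\eta_{t,N}$ does not depend on $x_N$, and $\log h_t-f_t$ does not depend on $x$. By (4), therefore, $\phi_N$ does not depend on $x_N$.

Möbius inversion gives $g_N=\sum_{L\subseteq N}\phi_L$. For $l\in K_t\setminus N$, it follows that $g_{N\cup l}-g_N$ does not depend on $x_l$. By (1), no factor of $\lambda_t$ involves both $X_l$ and $R_l$. Hence the odds of $R_l$ given the rest of $W_t$ do not depend on $x_l$, which is statement $l$.

*Step 4: blocks of types B and C.* By (5), $Q(x_N\mid x_{K_t\setminus N},N,e)$ is proportional to $\tau_{t,N}+\varepsilon$. It therefore equals $\tau_{t,N}+O(\varepsilon)$, with a constant depending only on the domains.

If $X_N$ is drawn exactly from $\tau_{t,N}$, then for each $i\in N$ the law of $X_i$ given $C_i$ in pattern $N$ is $Q(x_i\mid c_i)$. This holds in both cases of the definition of $\tau$. Summing over $N\ni i$ gives
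$$Q(R_i=1,c_i,x_i)\,Q(c_i)=Q(R_i=1,c_i)\,Q(c_i,x_i)+O(\varepsilon).$$
Any limit point of $Q$ as $\varepsilon\to0$ is thus a completion satisfying all of $\Sigma$. □

**Example 2.** The set
$$X_1\perp\!\!\!\perp R_1\mid X_3,\qquad X_2\perp\!\!\!\perp R_2\mid X_1,X_3,R_3,\qquad X_3\perp\!\!\!\perp R_3\mid X_2$$
is untestable, although its conditioning graph is strongly connected. Apply Theorem 3 to the blocks $\{3\},\{1\},\{2\}$, in that order.

**Corollary 1.** *For every $n\ge2$ there is a testable set of $n$ statements all of whose proper subsets are untestable.*

*Proof.* Take $C_1=\{X_n,Z\}$, with $Z$ fully observed, and $C_i=\{X_{i-1}\}$ for $2\le i\le n$. Lemma 2 applies to the whole set. A proper subset has an acyclic conditioning graph, so Theorem 3 applies to its singletons in topological order. □

## 6 Testability of m-graphs

### 6.1 A criterion for transitive sets

**Definition 4.** Let $\Sigma$ be itemwise, and put $S_i=C_i\cup\{X_i,R_i\}$.

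- $\Sigma$ is *transitive* if $X_j,R_j\in S_i$ implies $S_j\subseteq S_i$, for all $i,j\in I$.
- Vertex $i$ *dominates* $j$ if $S_j\subseteq S_i\setminus\{R_i\}$. Domination is a strict partial order.
- The *reduced graph* $H^-$ is obtained from $H$ by deleting each arc $i\to j$ for which $i$ dominates $j$.
- A *fork* consists of distinct $a,b,j\in I$ such that $S_a\setminus\{R_a\}=S_b\setminus\{R_b\}$, vertex $a$ dominates $j$, and $X_a\in C_j$.

We need one fact about directed graphs. *Complete* means that both arcs join every pair of vertices.

**Lemma 4.** *Let a loopless directed graph with at least two vertices be strongly connected. Suppose that a vertex outside a chordless cycle points to all or none of its vertices. Then the graph is complete or is a chordless cycle.*

*Proof.* If there is a 2-cycle, let $M$ be a maximal complete subgraph containing it. Otherwise let $M$ be a shortest cycle, which is chordless. In both cases an outside vertex points to all or none of $M$.

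Suppose $M$ is not the whole graph. Take a shortest path $u_0\to\dots\to u_k$ from $M$ to an outside vertex that points into $M$. It has no forward shortcuts. Its interior vertices lie outside $M$ and do not point into $M$.

There is no arc $u_j\to u_i$ with $1\le i<j$. Indeed, such an arc with $j-i$ minimal would make $u_i,\dots,u_j$ a chordless cycle, forcing the shortcut $u_{i-1}\to u_j$. Hence $u_0,\dots,u_k$ is a chordless cycle.

Every $w\in M\setminus\{u_0\}$ that points to $u_0$ therefore points to $u_k$. There is at least one such $w$. So $k=1$ by minimality, and $\{w,u_1\}$ is a 2-cycle. Then $M$ was chosen complete, and $M\cup\{u_1\}$ is complete too, contrary to maximality. □

**Theorem 4.** *Let $\Sigma$ be itemwise and transitive.*

1. *If some strongly connected component of $H^-$ is not a block, then $\Sigma$ is testable.*
2. *If every strongly connected component of $H^-$ is a block and there is no fork, then $\Sigma$ is untestable.*

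*Proof.* For part 1, assume that $\Sigma$ is untestable. Let $M$ be a chordless cycle of $H^-$.

*$M$ is chordless in $H$.* Otherwise $|M|\ge3$ and some deleted arc $l\to j$ has both ends in $M$. Since $l$ dominates $j$, the arc $j\to l$ belongs to $H^-$, so $j=l-1$. Put $p=j-1$. Then $X_p\in S_j\subseteq S_l$, so $p\to l$ is an arc of $H$. It is not on the cycle, so $p$ dominates $l$ and hence $j$. This contradicts the presence of $p\to j$ in $H^-$.

*$M$ is a block.* If no $C_i$ with $i\in M$ meets $R_M$, Lemma 2 shows that $M$ has type B or C. Suppose that one does. If $|M|\ge3$, then $R_{i-1}\notin C_i$ for all $i\in M$, since otherwise transitivity gives the chord $i-2\to i$. Lemma 3 would then make $\Sigma$ testable. So $M=\{i,j\}$, say with $R_j\in C_i$. Transitivity gives $S_j\subseteq S_i$. As $i$ does not dominate $j$, we have $R_i\in C_j$. Hence $S_i=S_j$, and $M$ has type A.

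*In $H^-$, an outside vertex $z$ points to all or none of $M$.* Let $E$ be the set associated with the block $M$. We may assume $X_z\in E$, and must show that if $z$ dominates some $i\in M$ then it dominates $i-1$. This is immediate for type A. For types B and C, the pair $\{z,i-1\}$ is a 2-cycle of $H$, with $R_z\notin C_{i-1}$ and $R_i\in C_z\setminus C_{i-1}$. Lemma 2 forces $R_{i-1}\in C_z$. By transitivity, $z$ dominates $i-1$.

Lemma 4 now shows that a component with more than one vertex is a chordless cycle, hence a block, or is complete. In a complete component each pair has type A or B. Suppose $\{i,j\}$ has type A and $\{i,k\}$ has type B. Then $R_j\in C_k$, so $\{j,k\}$ has type A. This gives $S_i=S_j=S_k$, a contradiction. All pairs therefore have the same type, and the component is a block.

For part 2, list the components $K_1,\dots,K_m$ in topological order. Suppose $s<t$, $l\in K_t$ and $X_l\in W_s$. The arcs from $l$ to $K_s$ were deleted, so $l$ dominates every $j\in K_s$. Hence $W_s\subseteq W_t\setminus\{R_l\}$.

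If $K_t$ had type B, then $l$, a second member of $K_t$, and $j$ would form a fork. Also $X_j,R_j\in E_t$, so transitivity puts $X_l$ in $S_i$ for every $i\in K_t$. This excludes type C. Thus (1) holds, and Theorem 3 applies. □

An itemwise set that conditions only on substantive variables is transitive, has no fork, and has $H^-=H$. This yields the following classification.

**Corollary 2.** *A set of statements whose conditioning sets contain only substantive variables is untestable if and only if it is itemwise and every strongly connected component of $H$ is a singleton or a block of type B or C.*

### 6.2 m-graphs with latent variables

Let $\Sigma(G)$ be the set of all d-separations among $V\cup R$ in an m-graph $G$. Call two nodes of $V\cup R$ *separable* if some subset of $V\cup R$ d-separates them. We use two results of Richardson & Spirtes (2002, Theorems 4.2 and 4.18):

- A separable pair is d-separated by the set of its non-latent ancestors, excluding the pair itself.
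- $\Sigma(G)$ is the set of m-separations of an ancestral graph on $V\cup R$ whose nonadjacent pairs are exactly the separable pairs.

**Corollary 3.** *Let $G$ be any m-graph, and let $I$ index its separable pairs of partners. For $i\in I$, let $S_i$ consist of $X_i$, $R_i$ and their non-latent ancestors, and put $C_i=S_i\setminus\{X_i,R_i\}$. Then $\Sigma(G)$ is testable if*

1. *two nodes that are not partners are separable, or*
2. *some strongly connected component of $H^-$ is not a block.*

*If neither condition holds and there is no fork, then $\Sigma(G)$ is untestable. In particular, the criterion is exact whenever the indicators that have both a latent parent and an indicator parent are totally ordered by ancestry. It can be checked in polynomial time.*

*Proof.* Condition 1 implies testability by Theorem 1. Suppose it fails, so that every statement in $\Sigma(G)$ concerns a pair of partners. For $i\in I$, every other node $w$ is adjacent to both $X_i$ and $R_i$ in the ancestral graph. A separator must contain $w$ if $w$ is a non-collider on the path $X_i,w,R_i$, and must omit $w$ otherwise. The separator is therefore unique and equals $C_i$. So $\Sigma(G)$ is itemwise. It is transitive because each $S_i$ contains its non-latent ancestors, and Theorem 4 applies.

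In a fork, $R_j$ is an ancestor of $R_a$ and $R_b$, and neither of these is an ancestor of the other. Each has an indicator parent, since indicators have only indicators as descendants. Each also has a latent parent, since otherwise its parents would separate it from the other. The ordering hypothesis thus excludes forks.

The check needs one d-separation test for each pair of nodes, one computation of strongly connected components, and comparisons among the sets $S_i$. □

The criterion is thus exact when there are no directed edges between indicators, when no indicator has a latent parent, and when all indicators lie on one directed path. Confounding among the substantive variables is unrestricted in each case.

**Example 3.** Given an itemwise $\Sigma$, draw $w\to R_i$ for each $w\in C_i$. Suppose this graph is acyclic and each $S_i$ contains its ancestors. Give a latent common parent to every nonadjacent pair other than $\{X_i,R_i\}$, $i\in I$.

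All non-latent nodes on a path from $X_i$ to $R_i$ that is open given $C_i$ must lie in $S_i$. Such a path would end with $w\to R_i$ for some $w\in C_i$, and would be blocked there. Since separators are unique, $\Sigma(G)=\Sigma$. Hence a cycle of type C with $E=\emptyset$, Example 2 and the sets in Corollary 1 all arise from m-graphs.

## 7 The Role of Forks

The fork hypothesis cannot be removed from Theorem 4.

**Example 4.** Let $K=\{1,2,3\}$ and
$$C_i=X_{K\setminus i}\cup\{X_4,R_4,X_5\}\ \ (i\in K),\qquad C_4=X_K,\qquad C_5=\{X_4\}.$$
This set is transitive and arises from an m-graph as in Example 3. The components $\{4\}$, $\{5\}$ and $K$ of $H^-$ are blocks. We show that the set is testable when the domain sizes are $6,3,3,2,2$.

A record missing one coordinate of $X_K$ specifies a line in the domain of $X_K$. Take $\ell_0=\ell_7=\ell'_0=\ell'_7=(*,0,0)$ and the following lines.

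| $t$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\ell_t$ | $(1,*,0)$ | $(*,1,0)$ | $(2,1,*)$ | $(*,1,1)$ | $(0,*,1)$ | $(0,0,*)$ |
| $\ell'_t$ | $(4,*,0)$ | $(*,2,0)$ | $(5,2,*)$ | $(*,2,2)$ | $(3,*,2)$ | $(3,0,*)$ |

In each of the two closed chains, only consecutive lines meet. For $0\le t\le6$ put $p_t=\ell_t\cap\ell_{t+1}$ and $p'_t=\ell'_t\cap\ell'_{t+1}$. Each of these points lies on exactly two of the thirteen lines. Write $\bar t=t\bmod2$. Define $F(p_t)=1-\bar t$, $F(p'_t)=\bar t$, and $F=0$ elsewhere.

Fix $0<\delta<1$. All incomplete records have $X_4$ missing. They have mass 1 for each line and mass $\delta$ for each of the fourteen points, with $X_K$ observed in the latter. On $\ell_0$, the variable $X_5$ is missing. It is observed to be 0 for the other unprimed lines and points, and 1 for the remaining primed ones. Add complete records of mass $\Lambda$ with $X_K$ uniform, $P(X_4=F(X_K)\mid X_K)=1-\delta$ and $X_5=X_4$.

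Suppose the set is untestable, and let $\Lambda\to\infty$. A limit point gives a completion of the incomplete records with three properties:

- Statements 1, 2 and 3 hold, because they condition on $R_4$.
- $P(X_4=F(X_K)\mid X_K)=1-\delta$.
- The records of $\ell_0$ have $X_5=X_4$.

By the first property, in the stratum $X_4=v$, $X_5=0$, the records of a line $\ell$ form a fixed fraction $\gamma_v(\ell)$ of the mass at each point of $\ell$. By the other two, $p_t$ has positive mass in the stratum with $v=\bar t$. Hence
$$\gamma_{\bar t}(\ell_t)+\gamma_{\bar t}(\ell_{t+1})\le1\qquad(0\le t\le6).\tag{6}$$
Let $\delta\to0$ along a sequence on which the completions and these fractions converge. The proportions and (6) persist. Only the line records remain, and they satisfy $X_4=F(X_K)$.

Suppose some records of $\ell_0$ have $X_4=0$. They lie at neither $p_0$ nor $p_6$, so no other line meets them in their stratum. Thus $\gamma_0(\ell_0)=1$.

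Inductively, let $\gamma_{\bar t}(\ell_t)=1$ with $t\le5$. By (6), all records of $\ell_{t+1}$ have $X_4=1-\bar t$, so none lies at $p_{t+1}$. Their stratum contains no records of $\ell_t$. For $t=0$ this follows from $X_5=X_4$, and for $t\ge1$ from the preceding step. Hence $\gamma_{1-\bar t}(\ell_{t+1})=1$.

We reach $\gamma_0(\ell_6)=\gamma_0(\ell_0)=1$, contradicting (6). If instead all records of $\ell_0$ have $X_4=1$, the same argument applies to the primed chain, with the values of $X_4$ and $X_5$ complemented.

## 8 Conclusions

A single CI statement can be refuted from incomplete data unless it separates one variable from its own indicator. Joint testability is subtler, and by Corollary 1 it cannot be decided by examining a bounded number of statements at a time. For transitive sets without forks, it is decided by the strongly connected components of the reduced conditioning graph. This gives an exact, polynomial-time criterion for the d-separations of a broad class of m-graphs with latent variables.

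Two cases remain open: sets whose components are all blocks but which contain a fork, and itemwise sets that are not transitive. The second case does not arise as the set of d-separations of an m-graph. Example 4 shows that the first requires a further condition.
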